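# Decentralized Federated Learning Under Arbitrary Communication Errors: Accumulated Error and Matching Convergence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless decentralized federated learning (DFL) suffers from errors in model aggregation. Zhai, Yuan and Wang bounded the effect of these errors on nonconvex training by their mean square error (MSE). We determine this effect, up to universal constants, for every individual error process and every mixing matrix. The worst-case convergence metric is of the order of its error-free value plus an explicit *accumulated error*, computed by two first-order filters. The upper bound allows biased, correlated and model-dependent errors. The lower bound holds for every error process that does not depend on the models. For every lazy mixing matrix, we show that the required learning rate condition is necessary up to a constant. We also sharpen the MSE-based bound, find its exact error floor on vertex-transitive networks with exact gradients, and locate the learning rate at which the floor becomes infinite on every network.

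## I. Introduction

DFL trains a common model through exchanges between neighboring devices. Its basic algorithm is decentralized stochastic gradient descent (DSGD). With perfect links, nonconvex DSGD has been analyzed through the spectral gap of the mixing matrix [2], [3], and recently through its whole spectrum [4].

Wireless links distort the exchanged models. Zhai, Yuan and Wang [1] study multiple-input multiple-output over-the-air DFL and bound its convergence on any topology by the MSE of the aggregation. Other upper bounds for imperfect links appear in [5]–[8]. The closest work on correlated errors concerns a single machine. Koloskova *et al.* [9] show that linearly correlated noise enters the convergence bound through its sums over windows of suitable length. In classical stochastic approximation, conditions on such sums are necessary and sufficient for asymptotic convergence [10].

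These results do not determine how much a *given* error process harms a *given* network. The MSE does not distinguish a persistent misalignment from white noise, or a rare local fade from a small error at every device. Moreover, the bound of [1] needs a learning rate that shrinks with the square root of the network size, and it has no converse.

In this paper, we answer this question for the recursion and assumptions of [1]. We make three contributions.

- We prove upper and lower bounds that hold for each realization of the errors, including on directed and time-varying networks (Proposition 1).
- Our main result states that errors increase the worst-case convergence metric by their accumulated error, up to universal constants (Proposition 2). To our knowledge, this is the first such characterization for arbitrary error processes. Its learning rate condition is necessary up to a constant for every lazy mixing matrix (Proposition 4).
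- We give an explicit MSE bound that is term by term no larger than [1, Proposition 1], together with an exact floor and an exact learning rate threshold (Proposition 3).

Section II gives the model and Section III defines the accumulated error. Section IV states the convergence results, Section V applies them, and Section VI concludes.

*Notations:* There are $M\ge2$ devices. We write $J=\mathbf 1\mathbf 1^{\mathrm T}/M$ and $P=I-J$. For $Y=[y_1,\dots,y_M]$ and $p\in\{1,2\}$, let
$$\bar y=\frac1M\sum_iy_i,\qquad \|Y\|_{[p]}=\Big(\frac1M\sum_i\|y_i\|^p\Big)^{1/p}.$$
For a square matrix, $\|A\|_{(1)}$ is the largest absolute row sum and $\|A\|_{(2)}$ is the spectral norm. For a scalar or vector sequence, $|v|_T^2=\frac1T\sum_{t=0}^{T-1}\|v^{(t)}\|^2$. The symbol $\asymp$ denotes equality up to positive universal factors.

## II. Learning and Communication Models

### A. Decentralized Federated Learning

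The devices minimize $f=\frac1M\sum_if_i$ over $\mathbb R^D$, where $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x,\xi)$. Their models are the columns of $X^{(t)}$. As in [1], they start from a common model $x^{(0)}$ and follow
$$X^{(t+1)}=X^{(t)}W^{(t)}-\lambda\,\partial F(X^{(t)},\xi^{(t)})-E^{(t)}.\tag{1}$$
Here $\lambda$ is the learning rate, $W^{(t)}$ is doubly stochastic, and $\partial F$ collects the local stochastic gradients. Similarly, $\partial f(X)$ has columns $\nabla f_i(x_i)$. With $g^{(t)}=\nabla f(\bar x^{(t)})$, the convergence metric of [1] is $\mathbb E|g|_T^2$.

### B. Communication Errors

The matrix $E^{(t)}$ is the ideal aggregate minus the received one. In over-the-air aggregation it comprises beamforming misalignment and receiver noise. We allow any errors with finite second moments. Their two MSE levels are
$$\varepsilon_0^2=\frac1{M^2T}\sum_{t<T}\mathbb E\|E^{(t)}\mathbf 1\|^2,\qquad \varepsilon_\perp^2=\frac1{MT}\sum_{t<T}\mathbb E\|E^{(t)}P\|_F^2 .$$
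An error process is *exogenous* if it is specified without reference to the losses or models and is independent of the data samples.

## III. Proposed Error Measure

Let $\omega$ be the smoothness constant of the losses. Throughout, $a\triangleq\lambda\omega\in(0,1]$. The first filter propagates errors through the network while slowly forgetting them:
$$Y^{(0)}=0,\qquad Y^{(t+1)}=(1-a)Y^{(t)}W^{(t)}+E^{(t)}.\tag{2}$$
The second filter averages a sequence over about $1/a$ rounds:
$$(\mathcal Lv)^{(t)}=a\sum_{k<t}(1-a)^kv^{(t-1-k)}.$$
We define the *accumulated error* as
$$\mathcal N_p(E)=|\bar y|_T+\big|\mathcal L\|Y\|_{[p]}\big|_T,\qquad p\in\{1,2\}.\tag{3}$$
The first term measures the direct displacement of the average model. The second measures the drift that disagreement causes through the nonlinearity of the gradients. Each $\mathcal N_p$ is a seminorm in $E$, and $\mathcal N_1\le\mathcal N_2$.

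We also use the mixing times
$$\tau_p=\sum_{k\ge0}d_{p,k},\qquad d_{p,k}=\sup_t\big\|W^{(t)}\cdots W^{(t+k-1)}-J\big\|_{(p)},$$
where an empty product equals $I$.

## IV. Convergence Analysis

### A. Assumptions

We use the assumptions of [1], with the sampling model made explicit.

**Assumption 1** (Gossip matrix). $W^{(t)}=W$ is symmetric, with eigenvalues $1=\mu_1\ge\dots\ge\mu_M$ and gap $\gamma=1-\max\{|\mu_2|,|\mu_M|\}>0$.

**Assumption 2** (Smoothness). Each $\nabla f_i$ is $\omega$-Lipschitz, and $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 3** (Bounded variance). Given all earlier samples and $E^{(0)},\dots,E^{(t)}$, the samples $\xi_i^{(t)}\sim\mathcal D_i$ are independent. The stochastic gradients are unbiased with variance at most $\alpha^2$. For all $x$, $\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\beta^2$.

In the notation of [1], $\gamma=1-\sqrt{\delta(W)}$.

### B. Convergence Under Arbitrary Errors

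**Lemma 1.** Under Assumption 1, $\tau_2=1/\gamma\le\tau_1\le\min\{\sqrt M,\,3+\ln M\}/\gamma$.

*Proof.* We have $(1-\gamma)^k=d_{2,k}\le d_{1,k}\le\min\{2,\sqrt M(1-\gamma)^k\}$. Sum over $k$. For the logarithmic bound, use the value 2 for the first $\lceil(\ln M)/(2\gamma)\rceil$ terms. ∎

Our first result involves no probability and needs neither Assumption 1 nor Assumption 3. Define the sampling noise, the heterogeneity and the total perturbation by
$$\Xi^{(t)}=\partial F(X^{(t)},\xi^{(t)})-\partial f(X^{(t)}),\quad C^{(t)}=\partial f(\bar x^{(t)}\mathbf 1^{\mathrm T})P,\quad \tilde E=E+\lambda\Xi+\lambda C.$$

**Proposition 1.** Consider any doubly stochastic sequence $W^{(t)}$, any error sequence $E$, and any $D,T\ge1$.

(a) Under Assumption 2, if $a\tau_p<1$, then every realization of (1) satisfies
$$|g|_T\le\sqrt{\frac{2\Delta}{\lambda T}}+\frac{9\omega}{1-a\tau_p}\,\mathcal N_p(\tilde E).\tag{4}$$

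(b) Let $x[1]$ be the first coordinate of $x$. The two losses
$$f_\pm(x)=\frac\omega4\|x\|^2\pm\frac\omega8\,x[1]\,\|x\|$$
are $\omega$-smooth and strongly convex, with minimizer $0$. For each sign, run (1) from $0$ with all $f_i=f_\pm$, exact gradients, and the errors $E$. Then
$$\max_\pm|\nabla f_\pm(\bar x_\pm)|_T\ge\frac{\omega}{324}\,\mathcal N_1(E).\tag{5}$$

*Proof.* See Appendix A. ∎

**Remark 1.** With identical losses and exact gradients, $\tilde E=E$. In this case, if $a\tau_1<1$, the metric tends to zero for every loss *if and only if* $\mathcal N_1(E)\to0$. The same two losses serve as witnesses for all networks and error sequences. Part (a) also covers mixing matrices that are re-optimized in each round, as in [1, Algorithm 1].

Now fix $W,\lambda,T,D,\omega,\Delta,\alpha,\beta$. For an exogenous process $E$, let $\mathcal R(E)$ be the supremum of $\mathbb E|g|_T^2$ over all initial models, losses and data distributions satisfying Assumptions 2 and 3. Thus $\mathcal R(0)$ is the worst case of error-free DSGD.

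**Proposition 2** (Main result). Under Assumptions 1–3, let $a\tau_1\le1/9$ and $aT\ge6$. Then every exogenous error process satisfies
$$\boxed{\ \mathcal R(E)\ \asymp\ \mathcal R(0)+\omega^2\,\mathbb E\,\mathcal N_1(E)^2\ }\tag{6}$$
For errors that depend on the models, $\mathbb E|g|_T^2$ is still at most a universal constant times the right-hand side.

*Proof.* See Appendix B. ∎

**Remark 2.** Any error-free bound for (1) under these assumptions therefore extends to arbitrary errors by adding $\omega^2\mathbb E\mathcal N_1(E)^2$. By (5), no bound for an exogenous process can be of smaller order than this term.

### C. MSE Bounds and Learning Rate Limits

We next ask what the MSE alone can guarantee. Given budgets $\varepsilon_0\ge0$ and $\varepsilon_\perp>0$, define the *error floor* $\mathcal R_\infty$ as the supremum of $\limsup_T\mathbb E|g|_T^2$. The supremum is over all instances, of any dimension and any finite $\Delta$, whose MSE levels are within the budgets for all large $T$. We call $W$ *vertex-transitive* if the permutations preserving it act transitively on the devices.

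**Proposition 3.** Let Assumptions 1–3 hold, and put $\kappa^2=\frac1M\sum_{i\ge2}(1-\mu_i^2)^{-1}$.

(a) If $a<\gamma$, then
$$\mathbb E|g|_T^2\le\frac{2\Delta}{\lambda T}+\frac{a\alpha^2}M+\left(\frac{\varepsilon_0}\lambda+\frac{\omega(\varepsilon_\perp+\lambda\beta+\lambda\alpha\gamma\kappa)}{\sqrt{\gamma^2-a^2}}\right)^2.\tag{7}$$

(b) If $a<\gamma$, $\alpha=0$, and $W$ is vertex-transitive with $\mu_2\ge|\mu_M|$, then
$$\mathcal R_\infty=\left(\frac{\varepsilon_0}\lambda+\frac{\omega(\varepsilon_\perp+\lambda\beta)}{\sqrt{\gamma^2-a^2}}\right)^2 .$$

(c) If $a>\gamma$, then $\mathcal R_\infty=\infty$ for every $W$. This holds even when $\alpha=\beta=0$ and $E^{(t)}=0$ for all $t\ge1$.

*Proof.* See Appendix C. ∎

**Remark 3.** Proposition 1 of [1] is stated for $a\le1$, but both of its denominators are positive only when $a<\gamma/(9\sqrt M)$. Part (c) shows that some restriction is unavoidable. In that range, Lemma 1 gives $a\tau_1<1/9$, and the bound of [1] is at least
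$$\frac{2\Delta}{\lambda T}+\frac{2\alpha^2}M+\frac{2\varepsilon_0^2}{\lambda^2}+\frac{M\omega^2}{\gamma^2}\big(18\varepsilon_\perp^2+54\lambda^2\beta^2+6\lambda^2\alpha^2\big).\tag{8}$$
Since $\kappa^2\le1/\gamma$, the square in (7) is then at most
$$\frac{2\varepsilon_0^2}{\lambda^2}+\frac{7\omega^2}{\gamma^2}\big(\varepsilon_\perp^2+\lambda^2\beta^2+\gamma\lambda^2\alpha^2\big).$$
Thus (7) removes the factor $M$, and its sampling terms vanish as $\lambda\to0$. The eigenvalue average $\kappa^2$ is the analogue, for the update order (1), of the one in [4].

The condition in Proposition 2 uses $\tau_1$, which may exceed $1/\gamma$ by a logarithmic factor. This cannot be avoided.

**Proposition 4.** Let $W$ satisfy Assumption 1 and be lazy, that is, $w_{ii}\ge1/2$ for all $i$. Suppose that, for some $K_0$ and some $K\ge1$,
$$|g|_T\le K_0\sqrt{\Delta/T}+K\omega\,\mathcal N_1(E)\tag{9}$$
holds for all $T$ and $\Delta$, all deterministic errors, and all instances with $D=2$ and $\alpha=\beta=0$. Then $a\tau_1\le12\ln(1+4096K^2)$.

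*Proof.* See Appendix D. ∎

## V. Implications for System Optimization

### A. Time-Correlated Errors

**Proposition 5.** Let $W$ satisfy Assumption 1 and be vertex-transitive. Let the columns $e_i^{(t)}$ of the error be independent centered Gaussian processes with $\mathbb E\langle e_i^{(t)},e_i^{(s)}\rangle=\sigma^2r^{|t-s|}$, where $r\in[-1,1]$. Put $\nu_l=(1-a)\mu_l$ and
$$\mathcal V=\frac{\sigma^2}M\sum_{l=1}^M\frac{1+\nu_lr}{(1-\nu_l^2)(1-\nu_lr)} .$$
As $T\to\infty$, all limit points of $\mathbb E\mathcal N_1(E)^2$ lie in $[2\mathcal V/\pi,\,4\mathcal V]$.

*Proof.* Diagonalizing (2) and summing $\sum_{j,k\ge0}\nu_l^{j+k}r^{|j-k|}$ gives $\mathbb E\|Y^{(t)}\|_{[2]}^2\to\mathcal V$. The upper bound follows from $\mathcal N_1\le2\big|\|Y\|_{[2]}\big|_T$.

By transitivity, all columns of $Y^{(t)}$ have the same second moment. A centered Gaussian vector satisfies $(\mathbb E\|y\|)^2\ge\frac2\pi\mathbb E\|y\|^2$, by Jensen's inequality applied to its absolute coordinates. Applying Jensen's inequality to the second term of (3) gives the lower bound. ∎

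Consider a ring with weights $1/4,1/2,1/4$. Here $I-W$ has eigenvalues $\sin^2(\pi l/M)$, so $\gamma\asymp M^{-2}$. For the learning rates of Proposition 2 and large $T$, we obtain the following orders.

| Error process | $\omega^2\mathbb E\mathcal N_1(E)^2$ |
|---|---|
| Persistent ($r=1$) | $\sigma^2/(M\lambda^2)$ |
| White ($r=0$) | $\omega\sigma^2/(M\lambda)$ |
| Alternating ($r=-1$) | $\omega^2\sigma^2$ |

All three processes have the same MSE levels. Expression (8) charges each of them an amount of order $\sigma^2/(M\lambda^2)+M^5\omega^2\sigma^2$.

### B. Rare Local Errors

Let $W=J$. Suppose that two devices receive opposite errors of norm $\sigma$ once every $L\le1/a$ rounds, and that $L$ divides $T$. Then $Y^{(t+1)}=E^{(t)}$ and $\varepsilon_\perp^2=2\sigma^2/(ML)$, while
$$\mathcal N_1(E)\le\frac{2\sigma}M\cdot\frac a{1-(1-a)^L}\le\frac{4\sigma}{ML}.$$
Hence $\mathcal N_1(E)^2\le8\varepsilon_\perp^2/(ML)$, so the MSE overstates the cost of these errors by a factor of order at least $ML$.

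Both examples show that the per-round MSE, on which the beamformers of [1] are based, can rank designs incorrectly. The accumulated error is the objective that matches the worst case.

## VI. Conclusions

We showed that the accumulated error determines the worst-case effect of each exogenous error process on DSGD, and bounds the effect of all other error processes. We also identified the learning rate limits of this characterization and of MSE-based bounds. The converse results concern the recursion (1) and do not constrain other algorithms. The universal constants in (6) have not been optimized.

## Appendix A: Proof of Proposition 1

We use three elementary facts.

1. We have $\|\bar y\|\le\|Y\|_{[1]}\le\|Y\|_{[2]}$ and $\|YA\|_{[p]}\le\|Y\|_{[p]}\|A\|_{(p)}$. Doubly stochastic matrices have $\|\cdot\|_{(p)}\le1$, and $\|P\|_{(p)}\le2$.
2. Causal convolutions commute. Each has gain, in $|\cdot|_T$, at most the absolute sum of its kernel. In particular $|\mathcal Lv|_T\le|v|_T$.
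3. Smoothness and $a\le1$ give, for all $x$ and $r$,
$$f\big(x-\lambda(\nabla f(x)+r)\big)\le f(x)-\tfrac\lambda2\|\nabla f(x)\|^2+\tfrac\lambda2\|r\|^2.\tag{10}$$

*Part (a).* Let $Y$ solve (2) with input $\tilde E$. Put
$$Q=\sqrt{2\Delta/(\lambda T)},\qquad Z=XP,\qquad U=\partial f(X)-\partial f(\bar x\mathbf 1^{\mathrm T}).$$
Then $\|U^{(t)}\|_{[p]}\le\omega\|Z^{(t)}\|_{[p]}$, and (1) becomes
$$X^{(t+1)}=X^{(t)}W^{(t)}-\lambda g^{(t)}\mathbf 1^{\mathrm T}-\lambda U^{(t)}-\tilde E^{(t)}.\tag{11}$$

We use a virtual iterate, as in [11], with exponential forgetting in place of the restarts of [9]. Let $w=\bar y+\mathcal L\bar u/\omega$ and $\tilde x=\bar x+w$. Averaging the columns of (2) and (11) gives
$$\tilde x^{(t+1)}=\tilde x^{(t)}-\lambda\big(g^{(t)}+\omega w^{(t)}\big),\qquad\tilde x^{(0)}=x^{(0)}.\tag{12}$$
Since $\|g^{(t)}-\nabla f(\tilde x^{(t)})\|\le\omega\|w^{(t)}\|$, inequality (10) applies with $\|r\|\le2\omega\|w^{(t)}\|$. Summing over $t$ yields $|\nabla f(\tilde x)|_T\le Q+2\omega|w|_T$. Therefore
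$$|g|_T\le Q+3\omega|w|_T.\tag{13}$$

To bound $w$, note that $\tilde Z=Z+YP$ starts at zero and satisfies
$$\tilde Z^{(t+1)}=\tilde Z^{(t)}W^{(t)}-\big(\lambda U^{(t)}+aY^{(t)}W^{(t)}\big)P.$$
Unrolling this recursion gives
$$\|Z^{(t)}\|_{[p]}\le2\|Y^{(t)}\|_{[p]}+a\sum_{k<t}d_{p,k}\big(\|Z^{(t-1-k)}\|_{[p]}+\|Y^{(t-1-k)}\|_{[p]}\big).$$
Apply $\mathcal L$, which preserves inequalities, and use fact 2:
$$(1-a\tau_p)\big|\mathcal L\|Z\|_{[p]}\big|_T\le(2+a\tau_p)\big|\mathcal L\|Y\|_{[p]}\big|_T .$$
Since $\|w\|\le\|\bar y\|+\mathcal L\|Z\|_{[p]}$ in every round,
$$|w|_T\le\frac{2+a\tau_p}{1-a\tau_p}\,\mathcal N_p(\tilde E).\tag{14}$$
Together with (13), this proves (4).

*Part (b).* The losses extend to any dimension the piecewise quadratics used to exhibit iterate bias in local SGD [12]. Let $\psi(x)=x[1]\|x\|$, which is continuously differentiable. Let $\mathbf e_1$ be the first unit vector. For $x\ne0$ and $n=x/\|x\|$,
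$$\nabla\psi=\|x\|\mathbf e_1+x[1]n,\qquad\nabla^2\psi=\mathbf e_1n^{\mathrm T}+n\mathbf e_1^{\mathrm T}+n[1](I-nn^{\mathrm T}).$$
Thus $\nabla\psi$ is 3-Lipschitz, $\|\nabla\psi(x)\|\le2\|x\|$, and $\partial_1\psi(x)\ge\|x\|$. The stated properties of $f_\pm$ follow, as does $\frac\omega4\|x\|\le\|\nabla f_\pm(x)\|\le\omega\|x\|$.

Let $\Gamma$ be the left-hand side of (5), so that $|\bar x_\pm|_T\le4\Gamma/\omega$. Put $\ell=\|X_+\|_{[1]}$ and $m=\bar x_-[1]-\bar x_+[1]$. The errors cancel in $m$, while the two nonlinear terms add. Hence
$$m^{(t+1)}\ge(1-a/2)m^{(t)}+\tfrac a8\ell^{(t)},\qquad m^{(0)}=0.$$
It follows that $m\ge\mathcal L\ell/8$, so $|\mathcal L\ell|_T\le64\Gamma/\omega$.

Now let $Y$ solve (2) with input $E$. Then
$$(X_++Y)^{(t+1)}=(1-a)(X_++Y)^{(t)}W^{(t)}+aX_+^{(t)}W^{(t)}-\lambda\,\partial f_+(X_+^{(t)}),$$
which gives $\|X_++Y\|_{[1]}\le2\mathcal L\ell$. Consequently,
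$$|\bar y|_T\le|\bar x_+|_T+2|\mathcal L\ell|_T,\qquad\big|\mathcal L\|Y\|_{[1]}\big|_T\le3|\mathcal L\ell|_T.$$
Adding these inequalities gives $\mathcal N_1(E)\le324\,\Gamma/\omega$. ∎

## Appendix B: Proof of Proposition 2

Let $G$ be a sequence of $D\times M$ matrices, independent of $E$, whose first rows have i.i.d. standard normal entries and whose other rows vanish. With $S=\sum_{k\ge0}(1-a)^kW^k$, define
$$A^2=\mathbb E\,\mathcal N_1(G)^2,\qquad b=\max\{\|BS\|_{[1]}:B\in\mathbb R^{D\times M},\ B\mathbf 1=0,\ \|B\|_{[2]}\le1\}.$$
We prove
$$\mathcal R(E)\asymp Q^2+a^2\alpha^2A^2+a^2\beta^2b^2+\omega^2\mathbb E\,\mathcal N_1(E)^2.\tag{15}$$
Comparing (15) with its special case $E=0$ gives (6).

*Upper bound.* This part does not use exogeneity.

First feed $\Xi$ into (2). Each of $y_i^{(t)}$ and $\bar y^{(t)}$ is a deterministic linear combination of the columns of the matrices $\Xi^{(k)}$. By Assumption 3, these columns are orthogonal in $L^2$, with second moments at most $\alpha^2$. The $L^2$ norm of such a combination is therefore at most $\alpha\sqrt{\pi/2}$ times the mean norm of the same combination formed from $G$. Minkowski's and Jensen's inequalities, applied to each term of (3), give
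$$\mathbb E\,\mathcal N_1(\Xi)^2\le2\pi\alpha^2A^2.\tag{16}$$

Next feed $C$ into (2). Since $C^{(t)}\mathbf 1=0$, we have $\bar y=0$. For $t\ge1$,
$$Y^{(t)}=C^{(t-1)}S\big(I-(1-a)^tW^t\big)+\sum_{k<t}(1-a)^k\big(C^{(t-1-k)}-C^{(t-1)}\big)(W^k-J).$$
Assumptions 2 and 3 then imply
$$\|Y^{(t)}\|_{[1]}\le2\beta b+\omega\sum_{k<t}(1-a)^kd_{1,k}\,\|\bar x^{(t-1)}-\bar x^{(t-1-k)}\|.$$
For fixed $k$, regard the last difference as a sequence in $t$, equal to zero for $t\le k$. By (12) and (13), its $|\cdot|_T$ norm is at most
$$2|w|_T+k\lambda|g+\omega w|_T\le2|w|_T+ka\big(Q/\omega+4|w|_T\big).$$
Using $ka(1-a)^k\le3/8$ and $a\tau_1\le1/9$, we obtain
$$\lambda\mathcal N_1(C)\le2\lambda\beta b+\frac7{18}|w|_T+\frac Q{24\omega}.$$
The factor in (14) is at most $19/8$, so
$$|w|_T\le\frac{19}8\Big(\mathcal N_1(E)+\lambda\mathcal N_1(\Xi)+2\lambda\beta b+\frac Q{24\omega}\Big)+\frac{133}{144}|w|_T .$$
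Move the last term to the left and substitute into (13). Squaring, taking expectations and using (16) proves the upper bound in (15).

*Lower bound.* Let $B$ attain the maximum that defines $b$. Take $x^{(0)}=0$ and $F(x,\xi)=f_\pm(x)+\xi^{\mathrm T}x$. Let the samples of round $t$ be, in turn, the columns of $0$, of $\alpha G^{(t)}$, or of $\beta B$.

All these instances are admissible and have $f=f_\pm$. Their trajectories are those of Proposition 1(b), with errors $E'=E$, $E+\lambda\alpha G$ and $E+\lambda\beta B$, respectively. In each case,
$$\omega^2\mathbb E\,\mathcal N_1(E')^2\le2\cdot324^2\,\mathcal R(E).$$
By the triangle inequality, $\mathcal R(E)$ is at least a universal multiple of each of $\omega^2\mathbb E\mathcal N_1(E)^2$, $a^2\alpha^2A^2$ and $a^2\beta^2\mathcal N_1(B)^2$.

For the constant input $B$, we have $Y^{(t)}=BS(I-(1-a)^tW^t)$, so $\|Y^{(t)}\|_{[1]}\ge(1-(1-a)^t)b$. Let $n=\lceil1/a\rceil$. This norm is at least $b/2$ for $t\ge n$, and its image under $\mathcal L$ is at least $b/4$ for $t\ge2n$. Since $aT\ge6$ implies $T\ge3n$, we get $\mathcal N_1(B)\ge b/7$.

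Finally, take all $f_i(x)=\frac\nu2\|x\|^2$ with $\nu=1/(2\lambda T)\le\omega$ and exact gradients. Run (1) from $\pm x^{(0)}$, where $f(x^{(0)})=\Delta$, with the same errors. The gradients at the two averages differ by $2\nu(1-\lambda\nu)^tx^{(0)}$, whose norm is at least $\nu\|x^{(0)}\|$ for $t<T$. Hence $\mathcal R(E)\ge\nu\Delta/2=Q^2/8$. This proves (15). ∎

## Appendix C: Proof of Proposition 3

*Part (a).* Let $z$, $u_0$ and $u_\perp$ be the root mean squares, over both time and randomness, of $\|Z\|_{[2]}$, $\|\bar u\|$ and $\|UP\|_{[2]}$. Smoothness gives $u_0^2+u_\perp^2\le\omega^2z^2$. By (11),
$$Z^{(t)}=-\sum_{k<t}(\lambda U+E+\lambda C+\lambda\Xi)^{(t-1-k)}(W^k-J).$$
Use fact 2 of Appendix A for the first three inputs. For the last, use orthogonality and $\frac1M\sum_k\|W^k-J\|_F^2=\kappa^2$. This gives
$$\gamma z\le\lambda u_\perp+\varepsilon_\perp+\lambda\beta+\lambda\alpha\gamma\kappa.$$
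By Cauchy–Schwarz, $\sqrt{\gamma^2-a^2}\,u_0+au_\perp\le\gamma\omega z$. The terms in $u_\perp$ cancel, leaving
$$u_0\le\frac{\omega(\varepsilon_\perp+\lambda\beta+\lambda\alpha\gamma\kappa)}{\sqrt{\gamma^2-a^2}}.$$
Now repeat the derivation of (10) for $\bar x^{(t)}$, with $r=\bar u^{(t)}+E^{(t)}\mathbf 1/(\lambda M)$. The sampling noise is conditionally centered and adds at most $\omega\lambda^2\alpha^2/(2M)$ in expectation. Summing over $t$ gives
$$\mathbb E|g|_T^2\le Q^2+a\alpha^2/M+(\varepsilon_0/\lambda+u_0)^2,$$
which proves (7).

*Part (b).* The upper bound follows from (7). For the converse, transitivity implies that the projector onto the eigenspace of $\mu_2$ has constant diagonal. Scale it to a matrix $V$ with unit columns $v_i$. Then $V\mathbf 1=0$ and $VW=(1-\gamma)V$.

Fix $0<\varepsilon'<\varepsilon_\perp$. Write $q=a/\gamma=\cos2\theta$ with $\theta\in(0,\pi/4)$, and set
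$$h=\frac{\varepsilon'+\lambda\beta}{\gamma(1-q^2)},\qquad g_0=\frac{\varepsilon_0}\lambda+\omega h\sqrt{1-q^2}.$$
For $x=(y,z)\in\mathbb R^M\times\mathbb R$, define the compact convex set $\mathcal K=\{\|y\|\tan\theta\le z\le h\}$ and the losses
$$f(x)=\omega\operatorname{dist}(x,\mathcal K)^2-\frac\omega2\|x\|^2+g_0z,\qquad f_i(x)=f(x)-\beta v_i^{\mathrm T}y.$$
The function $f$ is coercive, and the heterogeneity equals $\beta$. If $\Pi$ is the projection onto $\mathcal K$, then $\nabla f(x)=\omega(x-2\Pi x)+(0,g_0)$. This is $\omega$-Lipschitz because reflection in a closed convex set is nonexpansive.

For $\|y\|=h$ we have $\Pi(y,0)=(y\cos^2\theta,\ h\sin\theta\cos\theta)$. Hence
$$\nabla f(hv_i,0)=(-\omega qhv_i,\ \varepsilon_0/\lambda),\qquad\nabla f(0)=(0,g_0).$$
Substitution shows that the models $x_i=(hv_i,0)$ form a fixed point of (1) under the constant errors $e_i=-(\varepsilon'v_i,\varepsilon_0)$. Their average is $0$.

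Since $a<1$, the contraction $\lambda\nabla f$ has a fixed point, which we take as $x^{(0)}$. The error-free first step then has average $0$. A single error with $E^{(0)}\mathbf 1=0$ therefore brings the models to the configuration above. As $\varepsilon'<\varepsilon_\perp$, the budgets hold for large $T$. Thus $\mathcal R_\infty\ge g_0^2$, and we let $\varepsilon'\uparrow\varepsilon_\perp$.

*Part (c).* Choose a nonzero $v\perp\mathbf 1$ and $s\in\{-1,1\}$ with $Wv=s(1-\gamma)v$. We use three scalar functions.

- The function $\vartheta$ is bounded, has a 1-Lipschitz derivative, and equals $y^2/2$ for $|y|\le\max_i|v_i|$.
- The function $\chi$ is smooth and compactly supported, with $\chi(z)=z$ on $[-1,1]$.
- The function $\varphi$ is smooth and even. It equals 1 near $0$ and is constant for $|y|\ge\frac12\min_{v_i\ne0}|v_i|$. That constant is chosen so that $\sum_i\varphi(v_i)=0$.

Give every device the bounded loss
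$$f(y,z)=-\frac{s\gamma}\lambda\vartheta(y)+\eta\varphi(y)\chi(z).$$
Put $z^\star=-\lambda\eta(I-W)^\dagger\varphi(v)$, where $\varphi$ acts entrywise and $\dagger$ denotes the pseudoinverse. Since $\gamma/\lambda<\omega$, we can choose $\eta>0$ so small that $f$ is $\omega$-smooth, $\max_i|z_i^\star|\le1$ and $\lambda\eta\le1$.

The models $(s^tv_i,z_i^\star)$ then form an error-free trajectory. Indeed, $Wv+s\gamma v=sv$ and $Wz^\star-\lambda\eta\varphi(v)=z^\star$. Their average is $0$, where the gradient is $(0,\eta)$. From $x^{(0)}=(0,\lambda\eta)$, one error with $E^{(0)}\mathbf 1=0$ reaches this trajectory, so the metric tends to $\eta^2$.

Replacing $f$ by $L^2f(\cdot/L)$, and scaling the models and the error by $L$, gives the limit $L^2\eta^2$ for any $L>0$. ∎

## Appendix D: Proof of Proposition 4

If $a>\gamma$, the instance of Proposition 3(c) contradicts (9), since a single error has $\mathcal N_1(E)\to0$. We may therefore assume $a\le\gamma$.

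*A slowly mixing vector.* Let $W'=(W+\frac a2I)/(1+\frac a2)$ and $d'_k=\|W'^k-J\|_{(1)}$. Laziness and $a\le1$ imply that $R=4W-3W'$ is doubly stochastic. It commutes with $W'$, so expanding $W^n=(\frac34W'+\frac14R)^n$ gives
$$\tau_1\le\sum_kd'_k\sum_{n\ge k}\binom nk\Big(\frac34\Big)^k\Big(\frac14\Big)^{n-k}=\frac43\sum_kd'_k.$$
Let $m\ge1$ be the first index with $d'_m\le1/2$. The sequence $d'_k$ is nonincreasing, submultiplicative and at most 2. Hence $\sum_kd'_k\le3m$ and $\tau_1\le4m$.

By the choice of $m$, some row $v$ of $MP$ satisfies $\|vW'^k\|_{[1]}>1/2$ for $k=m-1$, and thus for all $k<m$. Moreover, $v\mathbf 1=0$ and $\|v\|_{[1]}\le2$.

*The instance.* Define row vectors by $y^{(0)}=0$ and
$$y^{(t+1)}=y^{(t)}\big(W+\tfrac a2I\big)+v\,\mathbb I\{L\text{ divides }t\}.\tag{17}$$
Since $a\le\gamma$, the matrix $W+\frac a2I$ is a strict contraction on $\mathbf 1^\perp$. Thus $y$ is bounded and has average zero. We can fix $L\ge m+1+\lceil1/a\rceil$ so large that $(1-a)^L\le1/2$ and
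$$\|y^{(jL+1+k)}\|_{[1]}\ge\tfrac14(1+a/2)^k\qquad(j\ge0,\ 0\le k<m).\tag{18}$$

Let $h\in C^1(\mathbb R)$ equal $-y^2/4$ on a bounded interval containing all entries of all $y^{(t)}$, with $h''=1/2$ outside it. Put $\eta=1/(16K)$, and give every device the loss
$$f(y,z)=\omega\Big(h(y)+\frac{z^2}4+\eta z\sqrt{y^2+z^2}\Big).$$
By the estimates for $\psi$ in Appendix A, $f$ is $\omega$-smooth and coercive.

Start at $0$ and apply errors $E=E_1+E_2$ to the first coordinate only. The part $E_1$ equals $-v$ when $L$ divides $t$, and zero otherwise. The part $E_2$ has entries $-a\eta\,z_iy_i/\sqrt{y_i^2+z_i^2}$, taken to be zero at the origin. The run is deterministic, so this defines a deterministic error sequence. The first coordinates of the models follow (17).

The second coordinates satisfy $z^{(t+1)}\le z^{(t)}(W-\frac a2I)-a\eta|y^{(t)}|$ entrywise. As $W-\frac a2I$ has nonnegative entries, all $z_i^{(t)}\le0$. Therefore $\zeta=-\bar z=\|z\|_{[1]}$ obeys
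$$\zeta^{(t+1)}\ge(1-a/2)\zeta^{(t)}+a\eta\|y^{(t)}\|_{[1]}.$$
Let $N=(1+a/2)^m-1$. Summing this recursion with (18) gives $\zeta^{(jL+1+m)}\ge\eta N/4$. Starting from that round, $\zeta\ge\eta N/8$ for $\lceil1/a\rceil$ rounds. When $L$ divides $T$, it follows that
$$|\zeta|_T\ge\frac{\eta N}{8\sqrt{aL}}.\tag{19}$$

*Comparison with (9).* The average model is $(0,-\zeta)$, so $|g|_T\ge\omega|\zeta|_T/4$.

For the input $E_1$, the solution of (2) has average zero and satisfies $\|Y^{(jL+1+k)}\|_{[1]}\le4(1-a)^k$ for $0\le k<L$. Hence $\mathcal N_1(E_1)\le4/\sqrt{aL}$. Also $\|E_2^{(t)}\|_{[1]}\le a\eta\zeta^{(t)}$, which gives $\mathcal N_1(E_2)\le2\eta|\zeta|_T$.

Substituting into (9) and using $2K\eta=1/8$ yields
$$\frac18|\zeta|_T\le\frac{K_0}\omega\sqrt{\frac\Delta T}+\frac{4K}{\sqrt{aL}}.$$
Use (19) and let $T\to\infty$ along multiples of $L$ to obtain $N\le4096K^2$. Since $\ln(1+a/2)\ge a/3$, we conclude that
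$$a\tau_1\le4am\le12\ln(1+4096K^2).\qquad∎$$
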